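# QUADRATIC GROWTH AT NONISOLATED SOLUTIONS OF PROBLEMS WITH PARTIALLY POLYHEDRIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Zidani characterized quadratic growth at an isolated solution of a problem with a polyhedric constraint and finitely many further constraints. We extend the characterization to growth with respect to an arbitrary closed set $S$ of stationary points of equal cost. We work in a Hilbert space, under Robinson's qualification condition, extended polyhedricity and a Legendre condition. Multipliers need not be unique. At each point where multipliers and critical directions are semicontinuous along $S$, growth holds iff the Hessian of the Lagrangian, maximized over the multipliers, is positive on the critical directions that are not Clarke tangent to $S$. Near such a point, growth forces $S$ to be a finite dimensional Lipschitz manifold. The semicontinuity is automatic at isolated points and, in a separable space, on a dense $G_\delta$ subset of $S$. An example shows that an exceptional set cannot be avoided. For some state constrained elliptic control problems with strict complementarity, the characterization holds at every solution.

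**AMS Subject Classification:** Primary 49K27, Secondary 49K20, 49K40, 90C46.

**Keywords.** Quadratic growth, nonisolated solutions, second order optimality conditions, polyhedricity, Legendre forms, Morse–Bott property, optimal control.

## 1. Introduction

We study the minimization of a smooth function $f$ on a Hilbert space, subject to a polyhedric constraint $x\in K_X$ and a finite dimensional constraint $G(x)\in K_Y$. When $K_Y$ is a polyhedron, Bonnans and Zidani [4, Thm 2.10] proved that quadratic growth at a point is equivalent to positivity of the Hessian of the Lagrangian on the nonzero critical directions. They assumed a strict qualification condition and a Legendre condition, and relied on the polyhedricity theory of Haraux [11] and Mignot [12]. Wachsmuth [17] replaced the strict qualification condition by that of Robinson, for sets that are $n$-polyhedric in the sense of [16]. Curved sets are treated in [5].

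These results concern isolated solutions. They give no growth estimate, for instance, at a nonradial solution of a rotation invariant control problem. The relevant property is then

$$f(x)\ge f(x_0)+\alpha\operatorname{dist}(x,S)^2,$$

where $S$ is a set of solutions containing $x_0$. Our aim is to characterize this property using the exact critical cone at $x_0$, with no curvature term and no smoothness or convexity assumption on $S$.

Second order conditions for nonisolated solutions were developed by Shapiro [15] and by Bonnans and Ioffe [1], who also treated convex programs in [2]. The general theory is presented in [3, §3.5]. Its sufficient conditions involve approximate multipliers or approximately critical directions. They reduce to conditions on the exact critical cones when approximately critical directions are uniformly close to critical ones. For the constraint $u\ge0$ in $L^2$, this hypothesis fails as soon as the gradient $g$ of the cost has arbitrarily small positive essential values. Indeed, the normalized indicator function of $\{0<g<\eta\}$ is almost critical, yet it lies at distance one from the critical cone.

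For unconstrained $C^2$ problems in finite dimension, Rebjock and Boumal [13] proved that quadratic growth is equivalent to the Morse–Bott property: $S$ is a manifold whose tangent space is the kernel of the Hessian. Feehan [6] obtained a related result for analytic functions on Banach spaces. Our problems cannot be reduced to the unconstrained case by fixing the active constraints, because these may change in every neighborhood of every point of $S$.

Our main result, Theorem 2.8, assumes Robinson's condition, extended polyhedricity and a Legendre condition. It applies at the *continuity points* of $S$, a notion that involves first order data only. At such a point it characterizes quadratic growth, and shows that growth forces $S$ to be a manifold. Isolated points are always continuity points, so the theorem contains [4, Thm 2.10] and the Hilbert space case of the characterization in [17]. In a separable space, the generic point of any $S$ is a continuity point. Some restriction on the point is necessary: we give two problems in $\mathbb R^3$ with the same solutions, the same critical cones and the same Hessians on these cones, only one of which has quadratic growth.

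Section 2 contains the characterization. Section 3 shows that continuity points are generic and gives the counterexamples. Section 4 deals with the optimal control of semilinear elliptic equations.

**Notations.** For a closed convex set $K$ and $x\in K$, we write $\mathcal R_K(x):=\mathbb R_+(K-x)$, and $N_K(x)$ is the normal cone. For a closed set $S$ and $x_0\in S$, the tangent cone and the Clarke tangent cone are

$$
\begin{aligned}
T_S(x_0)&:=\{h;\ \operatorname{dist}(x_0+th,S)=o(t)\text{ as }t\downarrow0\},\\
T^c_S(x_0)&:=\{h;\ \operatorname{dist}(x+th,S)=o(t)\text{ as }t\downarrow0\text{ and }x\to x_0\text{ in }S\}.
\end{aligned}
$$

Thus $T_S^c(x_0)\subset T_S(x_0)$.

## 2. Second order conditions relative to a set of solutions

Consider the problem

$$(AP)\qquad \operatorname{Min}_x f(x);\quad x\in K_X;\quad G(x)\in K_Y.$$

Here $X$ is a Hilbert space, $K_X\subset X$ and $K_Y\subset\mathbb R^m$ are closed and convex, and $f$ and $G$ are of class $C^2$. We allow $m=0$. The feasible set is denoted by $\mathcal F$, and $\mathcal L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$. For $x\in\mathcal F$, the set of multipliers and the critical cone are

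$$
\begin{aligned}
\Lambda(x)&:=\{\lambda\in N_{K_Y}(G(x));\ -D_x\mathcal L(x,\lambda)\in N_{K_X}(x)\},\\
C(x)&:=\{h\in T_{K_X}(x);\ DG(x)h\in T_{K_Y}(G(x)),\ Df(x)h\le0\}.
\end{aligned}
$$

The point $x$ is *stationary* if $\Lambda(x)\ne\emptyset$.

Throughout, $S$ is a nonempty closed set of stationary points on which $f$ is constant. Given $x_0\in S$, set

$$H_\lambda(h,v):=D^2_{xx}\mathcal L(x_0,\lambda)(h,v),\qquad Q(h):=\sup_{\lambda\in\Lambda(x_0)}H_\lambda(h,h),$$

$$C_0:=\{h\in C(x_0);\ Q(h)=0\}.$$

We use the following hypotheses at $x_0$.

**(A1)** *Robinson's condition:* $0\in\operatorname{int}\{DG(x_0)(K_X-x_0)-(K_Y-G(x_0))\}$.

**(A2)** *Extended polyhedricity:* the radial critical directions are dense in $C(x_0)$. These are the $h\in C(x_0)$ with $h\in\mathcal R_{K_X}(x_0)$ and $DG(x_0)h\in\mathcal R_{K_Y}(G(x_0))$.

**(A3)** *Legendre condition:* $Q$ is sequentially weakly l.s.c., and $h_k\rightharpoonup h$ together with $Q(h_k)\to Q(h)$ implies $h_k\to h$.

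We recall some standard consequences of (A1), see [14, 3]. The set $\Lambda(x_0)$ is compact, so $Q$ is continuous and the supremum is attained. There is $c>0$ such that

$$\operatorname{dist}(x,\mathcal F)\le c\operatorname{dist}(G(x),K_Y)\quad\text{for all }x\in K_X\text{ near }x_0. \tag{2.1}$$

Finally, let $x_k\to x_0$ be stationary for the cost $f-\langle r_k,\cdot\rangle$, with multiplier $\lambda_k$, and let $r_k\to0$. Then $\{\lambda_k\}$ is bounded and its limit points belong to $\Lambda(x_0)$.

**Remark 2.1.** Let $K_Y$ be a polyhedron. Then (A2) holds if $K_X$ is $(m+1)$-polyhedric [17, Lemma 2.1], which is the case for pointwise bounds in $L^2$ [16, Example 4.21]. It also holds at a qualified local minimum if $K_X$ is polyhedric and the strict semilinearized qualification condition is satisfied [4, Thm 2.7(i)]. A polyhedron in a Banach space, as allowed in [4], reduces to our setting after factoring out the common kernel of its defining functionals.

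Hypothesis (A3) says that $Q$ is an extended Legendre form [3, Def. 3.73]. If the multiplier is unique, it is the Legendre hypothesis of [4].

**DEFINITION 2.2.** *Quadratic growth with respect to $S$ holds near $x_0$ if there is $\alpha>0$ such that*

$$f(x)\ge f(x_0)+\alpha\operatorname{dist}(x,S)^2\quad\text{for all }x\in\mathcal F\text{ near }x_0. \tag{2.2}$$

**DEFINITION 2.3.** *We call $x_0\in S$ a continuity point if the following two properties hold for every sequence $x_k\to x_0$ in $S$.*

(C1) *For each $\lambda\in\Lambda(x_0)$, we have $\operatorname{dist}(\lambda,\Lambda(x_k))\to0$.*

(C2) *If $y_k\in\mathcal F\setminus\{x_k\}$, $y_k\to x_0$, $(y_k-x_k)/\|y_k-x_k\|\rightharpoonup h$ and $Df(x_0)h\le0$, then $h\in C(x_0)$.*

An isolated point of $S$ is a continuity point, because tangent cones to convex sets are weakly closed.

Our first lemma adapts an argument used in [11, 12] to differentiate projections. It will be important that its conclusion holds for every multiplier.

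**LEMMA 2.4.** *Assume* (A2) *and* (C1), *and let $h\in T_S(x_0)$. Then $h\in C(x_0)$, and*

$$H_\lambda(h,v)\ge0\quad\text{for all }v\in C(x_0),\ \lambda\in\Lambda(x_0).$$

*Proof.* Take $x_k=x_0+t_kh+o(t_k)$ in $S$, with $t_k\downarrow0$. These points are feasible and have cost $f(x_0)$, so $h$ is critical. By (C1) there are $\lambda_k\in\Lambda(x_k)$ converging to $\lambda$.

By (A2) and homogeneity, we may assume that $x_0+v\in K_X$ and $G(x_0)+DG(x_0)v\in K_Y$. Stationarity of $x_k$ gives

$$
\begin{aligned}
0\le{}& D_x\mathcal L(x_k,\lambda_k)(x_0+v-x_k)-\langle\lambda_k,G(x_0)+DG(x_0)v-G(x_k)\rangle\\
={}&[D_x\mathcal L(x_k,\lambda_k)-D_x\mathcal L(x_0,\lambda_k)]v+Df(x_0)v\\
&+Df(x_k)(x_0-x_k)+\langle\lambda_k,G(x_k)+DG(x_k)(x_0-x_k)-G(x_0)\rangle.
\end{aligned}
$$

We have $Df(x_0)v\le0$. Since $f(x_k)=f(x_0)$, both terms of the last line are $O(t_k^2)$. Divide by $t_k$ and pass to the limit. □

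**LEMMA 2.5.** *Let $x_0$ be a continuity point satisfying* (A1) *and* (A3), *with $Q\ge0$ on $C(x_0)$. Let $x_k\in S$ and $y_k\in\mathcal F$ converge to $x_0$, with*

$$t_k:=\|y_k-x_k\|>0,\qquad f(y_k)\le f(x_0)+o(t_k^2).$$

*Then a subsequence of $h_k:=(y_k-x_k)/t_k$ converges strongly to an element of $C_0$.*

*Proof.* We may assume that $h_k\rightharpoonup h$. Then

$$Df(x_0)h=\lim_k t_k^{-1}(f(y_k)-f(x_k))\le0,$$

so $h\in C(x_0)$ by (C2).

Choose $\mu_k\in\Lambda(x_0)$ with $H_{\mu_k}(h_k,h_k)=Q(h_k)$. By (C1) and the compactness of $\Lambda(x_0)$, there are $\lambda_k\in\Lambda(x_k)$ with $\lambda_k-\mu_k\to0$. Stationarity of $x_k$ and Taylor's formula give

$$f(y_k)-f(x_k)\ge\mathcal L(y_k,\lambda_k)-\mathcal L(x_k,\lambda_k)\ge\tfrac12t_k^2Q(h_k)+o(t_k^2).$$

Hence $0\le Q(h)\le\liminf Q(h_k)\le\limsup Q(h_k)\le0$. Thus $h\in C_0$, and $h_k\to h$ by (A3). □

**LEMMA 2.6.** *Let $x_0$ be as in Lemma 2.5, and let $Z$ be a finite dimensional subspace containing $C_0$. Then there are a neighborhood $V$ of $x_0$, a compact set $D\subset Z$ containing $0$, and a Lipschitz mapping $\chi:D\to Z^\perp$ such that*

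$$
\begin{gathered}
S\cap V=\{x_0+\xi+\chi(\xi);\ \xi\in D\},\qquad \chi(0)=0,\\
\|\chi(\xi)-\chi(\xi')\|=o(\|\xi-\xi'\|)\quad\text{as }\xi,\xi'\to0\text{ in }D.
\end{gathered}\tag{2.3}
$$

*Proof.* Let $\pi$ be the orthogonal projection onto $Z$. Lemma 2.5, applied with $y_k\in S$, shows that

$$\|(I-\pi)(x-x')\|=o(\|x-x'\|)\quad\text{as }x,x'\to x_0\text{ in }S.$$

So, if $V$ is a small closed ball centered at $x_0$, then $\|x-x'\|\le2\|\pi(x-x')\|$ on $S\cap V$. The mapping $x\mapsto\pi(x-x_0)$ is therefore bi-Lipschitz from the complete set $S\cap V$ onto a closed bounded set $D\subset Z$. Its inverse defines $\chi$. □

If (2.3) holds with $D$ a neighborhood of $0$ in $Z$, we say that *$S$ is a Lipschitz manifold near $x_0$ with strict tangent space $Z$*. In that case (2.3) gives

$$T_S(x_0)=T^c_S(x_0)=Z. \tag{2.4}$$

The next lemma allows us to test (2.2) at points that are not quite feasible. The scale $t_k$ may be much smaller than $\|x_k-x_0\|$.

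**LEMMA 2.7.** *Assume* (A1) *and* (2.2). *Let $x_k\to x_0$ in $K_X$, $0<t_k\to0$ and $(a,b)\in\mathbb R\times\mathbb R^m$ satisfy*

$$f(x_k)\le f(x_0)+t_k^2a+o(t_k^2),\qquad \operatorname{dist}(G(x_k)-t_k^2b,K_Y)=o(t_k^2).$$

*Then*

$$\alpha\limsup_k t_k^{-2}\operatorname{dist}(x_k,S)^2\le a+\max_{\lambda\in\Lambda(x_0)}\langle\lambda,b\rangle.$$

*Proof.* For $b'\in\mathbb R^m$, set

$$\nu(b'):=\inf\{Df(x_0)w;\ w\in\mathcal R_{K_X}(x_0),\ DG(x_0)w+b'\in\mathcal R_{K_Y}(G(x_0))\}.$$

By (A1), $\nu<+\infty$ everywhere. By the definition of multipliers, $\langle\lambda,\cdot\rangle\le\nu$ iff $\lambda\in\Lambda(x_0)$. As this set is nonempty, $\nu$ is a finite sublinear function. Hence $\nu(b)=\max_{\lambda\in\Lambda(x_0)}\langle\lambda,b\rangle$.

Let $w$ be admissible in the definition of $\nu(b)$, and set $z:=DG(x_0)w+b$. Choose $\tau>0$ with $x_0+\tau w\in K_X$ and $G(x_0)+\tau z\in K_Y$. Choose also $g_k\in K_Y$ with $g_k=G(x_k)-t_k^2b+o(t_k^2)$. For large $k$, convexity gives

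$$
\begin{aligned}
x_k'&:=x_k+\tau^{-1}t_k^2(x_0+\tau w-x_k)=x_k+t_k^2w+o(t_k^2)\in K_X,\\
g_k'&:=g_k+\tau^{-1}t_k^2(G(x_0)+\tau z-g_k)=g_k+t_k^2z+o(t_k^2)\in K_Y.
\end{aligned}
$$

Then $G(x_k')=g_k'+o(t_k^2)$. By (2.1) there are feasible points $y_k=x_k+t_k^2w+o(t_k^2)$, and

$$\alpha\operatorname{dist}(y_k,S)^2\le f(y_k)-f(x_0)\le t_k^2(a+Df(x_0)w)+o(t_k^2).$$

Since $y_k-x_k=o(t_k)$, the result follows on taking the infimum over $w$. □

**THEOREM 2.8.** *Let $x_0\in S$ be a continuity point satisfying* (A1)–(A3). *Then the following statements are equivalent.*

(i) *Quadratic growth with respect to $S$ holds near $x_0$.*

(ii) *We have*

$$\max_{\lambda\in\Lambda(x_0)}D^2_{xx}\mathcal L(x_0,\lambda)(h,h)>0\quad\text{for all }h\in C(x_0)\setminus T^c_S(x_0). \tag{2.5}$$

(iii) *The set $S$ is a Lipschitz manifold near $x_0$, with a finite dimensional strict tangent space $Z$, and $Q(h)>0$ for all nonzero $h\in C(x_0)\cap Z^\perp$.*

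(iv) *We have $Q\ge0$ on $C(x_0)$, the span of $C_0$ has a finite dimension $d$, and there is a continuous injection $\gamma$ from a neighborhood of $0$ in $\mathbb R^d$ into $S$ with $\gamma(0)=x_0$.*

*When they hold, $C_0=T_S(x_0)=T_S^c(x_0)=Z$.*

*Proof.* (i) ⇒ (iii). *Step a. The cone $C_0$ is a finite dimensional subspace.* Set

$$\delta(h):=\limsup_{t\downarrow0}t^{-1}\operatorname{dist}(x_0+th,S).$$

Let $h$ be a radial critical direction. Apply Lemma 2.7 to $x_k=x_0+t_kh$, for an arbitrary sequence $t_k\downarrow0$, with $a=\frac12D^2f(x_0)(h,h)$ and $b=\frac12D^2G(x_0)(h,h)$. We obtain

$$Q(h)\ge2\alpha\,\delta(h)^2.$$

(Necessary conditions of this type appear in [3, §3.5].) Since $\delta$ is Lipschitz and $Q$ is continuous, (A2) extends the inequality to $C(x_0)$. Therefore $Q\ge0$ on $C(x_0)$, and $C_0\subset T_S(x_0)$.

Let $h,h'\in C_0$ be distinct. Then $S$ contains points $x_0+t_kh+o(t_k)$ and $x_0+t_kh'+o(t_k)$. Lemma 2.5, applied to these two sequences, gives $h-h'\in C_0$. So the cone $Z:=C_0$ is a subspace. It has finite dimension, since an orthonormal sequence in $Z$ would contradict (A3).

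Lemma 2.6 now provides the representation (2.3). It remains to prove that $D$ is a neighborhood of $0$ in $Z$. Suppose instead that there are $\zeta_k\in Z\setminus D$ with $\zeta_k\to0$.

*Step b. A convex combination of points of $D$ that is far from $D$.* We use an approximate critical point of the distance function, in the spirit of Grove and Shiohama [10]. Let $\rho(\xi):=\operatorname{dist}(\xi,D)$ for $\xi\in Z$.

The functions $h\mapsto t^{-1}\operatorname{dist}(x_0+th,S)$ are 1-Lipschitz and tend to zero pointwise on $Z$. They therefore do so uniformly on the unit sphere of $Z$. Projecting onto $Z$ gives $\rho(\xi)=o(\|\xi\|)$, and so

$$0<\varepsilon_k:=2\|\zeta_k\|^{-1}\max\{\rho(\xi);\ \|\xi\|\le2\|\zeta_k\|\}\to0.$$

Maximize $\rho(\xi)-\varepsilon_k\|\xi-\zeta_k\|$ over the closed ball of $Z$ with center $\zeta_k$ and radius $\|\zeta_k\|$. This function is positive at the center and negative on the boundary. So the maximum is attained at an interior point $\xi_k$. We have $\xi_k\to0$ and $0<t_k:=\rho(\xi_k)\to0$.

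Let $\Pi_k$ be the compact set of points of $D$ nearest to $\xi_k$. Maximality, and the formula for the directional derivative of a minimum over a compact set, give

$$\rho'(\xi_k;e)=t_k^{-1}\min_{\eta\in\Pi_k}\langle\xi_k-\eta,e\rangle\le\varepsilon_k\|e\|\quad\text{for all }e\in Z.$$

Let $\bar\eta_k$ be the projection of $\xi_k$ onto the convex hull of $\Pi_k$, and take $e=\xi_k-\bar\eta_k$. The minimum above is then at least $\|e\|^2$, so $\|e\|\le\varepsilon_kt_k$. Consequently

$$\rho(\bar\eta_k)\ge(1-\varepsilon_k)t_k. \tag{2.6}$$

By Carathéodory's theorem, $\bar\eta_k$ is a convex combination $\sum_{i=0}^{\dim Z}\theta_k^i\eta_k^i$ of points $\eta_k^i\in\Pi_k$.

*Step c. The corresponding combination of points of $S$ contradicts growth.* Set

$$x_k^i:=x_0+\eta_k^i+\chi(\eta_k^i)\in S,\qquad \bar x_k:=\sum_i\theta_k^ix_k^i\in K_X.$$

All these points tend to $x_0$. For large $k$, the distance from $\bar x_k$ to $S$ equals its distance to $S\cap V$. Projecting onto $Z$ and using (2.6), we get

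$$\operatorname{dist}(\bar x_k,S)\ge(1-\varepsilon_k)t_k. \tag{2.7}$$

We have $\|\eta_k^i-\eta_k^j\|\le2t_k$. By (2.3), we may extract a subsequence such that

$$\theta_k^i\to\theta^i,\qquad t_k^{-1}(x_k^i-\bar x_k)\to v^i\in Z.$$

Set

$$a:=-\tfrac12\sum_i\theta^iD^2f(x_0)(v^i,v^i),\qquad b:=-\tfrac12\sum_i\theta^iD^2G(x_0)(v^i,v^i).$$

Expand $f(x_k^i)$ and $G(x_k^i)$ around $\bar x_k$, and average with the weights $\theta_k^i$. The first order terms cancel, which leaves

$$f(\bar x_k)=f(x_0)+t_k^2a+o(t_k^2),\qquad G(\bar x_k)-t_k^2b=\sum_i\theta_k^iG(x_k^i)+o(t_k^2).$$

The last sum belongs to $K_Y$. Lemma 2.7 and (2.7) give

$$\alpha\le\max_{\lambda\in\Lambda(x_0)}\Big(-\tfrac12\sum_i\theta^iH_\lambda(v^i,v^i)\Big).$$

Since $v^i\in Z\subset T_S(x_0)$, the right hand side is nonpositive by Lemma 2.4. This contradiction proves (iii).

(iii) ⇒ (iv). Let $z\in Z$. By (2.4), Lemma 2.4 applies to both $z$ and $-z$. Thus $Z\subset C(x_0)$, and $H_\lambda(z,\cdot)$ vanishes on $C(x_0)$ for every multiplier. Write $h\in C(x_0)$ as $z+h'$, with $z\in Z$ and $h'\in Z^\perp$. Then $h'\in C(x_0)$ and $Q(h)=Q(h')$. It follows that $Q\ge0$ on $C(x_0)$ and $C_0=Z$. With (2.4), this also proves the last assertion of the theorem. The parametrization (2.3) provides $\gamma$.

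(iv) ⇒ (ii). Apply Lemma 2.6 with $Z$ equal to the span of $C_0$, and let $\pi$ be the projection onto $Z$. Near $0$, the mapping $\pi(\gamma(\cdot)-x_0)$ is continuous and injective, with values in $D$. By invariance of domain, $D$ is a neighborhood of $0$ in $Z$ (this is trivial if $d=0$). So $C_0\subset Z=T^c_S(x_0)$ by (2.4), and (2.5) follows.

(ii) ⇒ (i). By Lemma 2.4, $Q\ge0$ on $T_S^c(x_0)$. With (2.5), this gives $Q\ge0$ on $C(x_0)$ and $C_0\subset T^c_S(x_0)$. If (i) fails, there are feasible $y_k\to x_0$ with

$$f(y_k)<f(x_0)+k^{-1}\operatorname{dist}(y_k,S)^2.$$

Then $y_k\notin S$. Choose $x_k\in S$ with $t_k:=\|y_k-x_k\|\le2\operatorname{dist}(y_k,S)$. By Lemma 2.5, along a subsequence, $y_k=x_k+t_kh+o(t_k)$ with $h\in T^c_S(x_0)$. Hence $\operatorname{dist}(y_k,S)=o(t_k)$, which contradicts the choice of $x_k$. □

For $S=\{x_0\}$ we have $T_S^c(x_0)=\{0\}$, and the continuity hypothesis is void. By Remark 2.1, the equivalence of (i) and (ii) then contains [4, Thm 2.10]. Statement (iv) is convenient when a continuous family of solutions is known. It only asks us to compare the number of parameters with the dimension of the span of the null directions.

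**COROLLARY 2.9.** *Assume* (2.2), *and let every point of $S$ near $x_0$ be a continuity point satisfying* (A1)–(A3). *Then $S$ is a finite dimensional $C^1$ submanifold of $X$ near $x_0$.*

*Proof.* Take the representation (2.3) at $x_0$, and let $\pi$ be the projection onto $Z$. Let $x=x_0+\xi+\chi(\xi)$ be close to $x_0$. Theorem 2.8 gives a strict tangent space $Z'=T_S(x)$ at $x$. Since $\chi$ is Lipschitz, $\pi$ is injective on $Z'$.

For $e\in Z$, the vectors $e+t^{-1}(\chi(\xi+te)-\chi(\xi))$ are bounded, and their distance to $Z'$ tends to zero. So $\pi Z'=Z$, and $Z'$ is the graph of a linear mapping $A:Z\to Z^\perp$. Chords of $S$ near $x$ are asymptotically parallel to $Z'$, which means that $\chi$ is strictly differentiable at $\xi$ with derivative $A$. A mapping that is strictly differentiable at every point of an open set is $C^1$. □

When the multiplier is unique, as in [4], growth also controls the nearby stationary points.

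**COROLLARY 2.10.** *Under the hypotheses of Theorem 2.8, assume that* (2.5) *holds and that $\Lambda(x_0)$ is a singleton. Then there is $c>0$ such that $\operatorname{dist}(y,S)\le c\|r\|$ whenever $y\in\mathcal F$ is close to $x_0$ and stationary for the cost $f-\langle r,\cdot\rangle$.*

*Proof.* Otherwise there are such pairs $(y_k,r_k)$ with $y_k\to x_0$, $y_k\notin S$ and $\|r_k\|=o(\operatorname{dist}(y_k,S))$. Their multipliers converge to that of $x_0$. Choose $x_k\in S$ with $t_k:=\|y_k-x_k\|\le2\operatorname{dist}(y_k,S)$. We may assume that $h_k:=(y_k-x_k)/t_k\rightharpoonup h$. By (2.2) and an expansion of the Lagrangian at $y_k$,

$$\tfrac14\alpha t_k^2\le f(y_k)-f(x_k)\le-\tfrac12t_k^2Q(h_k)+o(t_k^2).$$

Thus $Df(x_0)h=0$, and $h\in C(x_0)$ by (C2). But (A3) gives $Q(h)\le-\alpha/2$, contrary to Theorem 2.8(iv). □

## 3. The set of continuity points

We now show that continuity points are generic in $S$, whatever $S$ is. The argument follows the principle of Fort [8] that a semicontinuous multifunction is continuous at most points. A subset of $S$ is called *residual* if it contains a dense $G_\delta$ subset of $S$.

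**LEMMA 3.1.** *If $X$ is separable, the continuity points form a residual subset of $S$.*

*Proof.* For $e\in X$ and $\mu\in\mathbb R^m$, consider the following finite functions of $x\in S$:

$$\operatorname{dist}(e,N_{K_X}(x)),\qquad \operatorname{dist}(\mu,N_{K_Y}(G(x))),\qquad \operatorname{dist}(\mu,\Lambda(x)).$$

They are l.s.c., because the graphs of the three multifunctions are sequentially closed under strong convergence of the points and weak convergence of the values. A finite l.s.c. function on a complete metric space is continuous on a residual set.

Let $e$ and $\mu$ range over countable dense sets. We obtain a residual set of points $x_0$ at which all these functions are continuous. Since they are 1-Lipschitz in $e$ and $\mu$, they are then continuous at $x_0$ for all $e$ and $\mu$. In particular (C1) holds.

Let $x_k,y_k,h$ be as in (C2). Any $e\in N_{K_X}(x_0)$ is the strong limit of some $e_k\in N_{K_X}(x_k)$. From $\langle e_k,y_k-x_k\rangle\le0$ we get $\langle e,h\rangle\le0$. Thus $h\in T_{K_X}(x_0)$.

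Likewise, any $\mu\in N_{K_Y}(G(x_0))$ is the limit of some $\mu_k$ with $\langle\mu_k,G(y_k)-G(x_k)\rangle\le0$. Hence $DG(x_0)h\in T_{K_Y}(G(x_0))$, and $h$ is critical. □

**THEOREM 3.2.** *Let $X$ be separable, and let* (A1)–(A3) *hold at every point of $S$. Then statements* (i)–(iv) *of Theorem 2.8 are equivalent at each point of a residual subset of $S$. In particular, the following are equivalent.*

(a) *Quadratic growth with respect to $S$ holds near each point of an open dense subset of $S$.*

(b) *Condition* (2.5) *holds at each point of a residual subset of $S$.*

*In that case, $S$ is a finite dimensional Lipschitz graph near each point of an open dense subset of $S$.*

*Proof.* Combine Lemma 3.1 with Theorem 2.8. The points near which growth holds form an open subset of $S$, and so do those near which $S$ is a Lipschitz graph. By Baire's theorem, an open subset of $S$ is dense iff it is residual. □

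**COROLLARY 3.3.** *Let $X$ be separable, and let $S$ be an orbit of a group of linear isometries that preserve $f$, $G$ and $K_X$. Then every point of $S$ is a continuity point.*

*Proof.* The set of continuity points is invariant under the group, and it is nonempty by Lemma 3.1. □

The following examples, all with $m=0$, show the limits of these results. In the first, the exceptional set of Theorem 3.2(a) is an arbitrary closed nowhere dense subset of a curve.

**Example 3.4.** Let $E\subset\mathbb R$ be nonempty, closed and nowhere dense, and let $\psi\ge0$ be a $C^\infty$ function with zero set $E$. On $K_X=\mathbb R\times\mathbb R_+^2$, consider

$$f_j(s,a,b):=(a+b-\psi(s))^2+\psi(s)^ja,\qquad j=1,2.$$

Both problems have the solution set $S=\{(s,0,\psi(s));\ s\in\mathbb R\}$, and both satisfy (A1)–(A3) on $S$. For both, the critical cone is $\{h_a=0\}$ if $s\notin E$, and $\mathbb R\times\mathbb R^2_+$ if $s\in E$. Since $\psi'=0$ on $E$, both Hessians are given on these cones by

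$$Q(h)=2(h_a+h_b-\psi'(s)h_s)^2.$$

So both problems satisfy (2.5) at every point of $S$.

The function $f_1$ has quadratic growth everywhere. Indeed, set $r:=a+b-\psi(s)$. From $0\le a\le r+\psi$ we get $a^2\le ar+a\psi$, and hence $a^2\le r^2+2a\psi\le2f_1$. Therefore

$$\operatorname{dist}((s,a,b),S)^2\le a^2+(r-a)^2\le8f_1.$$

Near a point with $s\notin E$, $f_2$ is bounded below by a positive multiple of $f_1$, so it has quadratic growth there. However, $f_2(s,\psi(s),0)=\psi(s)^3$, while this point is at distance at least $\psi(s)$ from $S$. So growth for $f_2$ fails exactly at the points with $s\in E$.

It follows that no condition involving only $S$, the critical cones along $S$, and the Hessians on these cones can characterize quadratic growth at every point.

**Example 3.5.** The manifold in Theorem 2.8 need not be $C^1$. Let $\{s_i\}$ be dense in $[0,1]$, and set $\psi_i(s):=2^{-i}(s-s_i)$. On $K_X=\mathbb R\times\ell^2_+\times\ell^2_+$, consider the quadratic function

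$$
\begin{aligned}
f(s,a,b)&:=\sum_i\big[a_i^2+b_i^2-2\psi_i(a_i-b_i)+\psi_i^2\big]\\
&=\sum_i\big[(a_i-\psi_i^+)^2+(b_i-\psi_i^-)^2+2a_i\psi_i^-+2b_i\psi_i^+\big],
\end{aligned}
$$

where $\psi_i$ stands for $\psi_i(s)$. The solution set is the curve $a_i=\psi_i(s)^+$, $b_i=\psi_i(s)^-$. Hypotheses (A1)–(A3) and quadratic growth hold all along it. The curve has a corner at each $s_i$, so by Theorem 2.8 none of these points is a continuity point. Thus, over $[0,1]$, the continuity points and their complement are both dense.

**Example 3.6.** Without (A2), growth does not give a manifold. Let $S$ be a Cantor subset of the unit circle of $\mathbb R^2$, let $K_X$ be its convex hull, and let $f(x)=1-\|x\|^2$. For a convex combination $x=\sum\theta_ix_i$ of points of $S$,

$$f(x)=\sum_i\theta_i\|x_i-x\|^2\ge\operatorname{dist}(x,S)^2.$$

Hypotheses (A1) and (A3) hold, and continuity points exist by Lemma 3.1, but $S$ is nowhere a manifold.

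## 4. Application to elliptic control problems with state constraints

### 4.1. Nonnegative controls

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded connected open set with Lipschitz boundary. Let $\phi:\bar\Omega\times\mathbb R\to\mathbb R$ be $C^2$, with $\phi_y\ge0$. The state $y_u$ associated with a control $u\in L^2(\Omega)$ solves

$$-\Delta y+\phi(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.$$

The mapping $u\mapsto y_u$ is $C^2$ from $L^2(\Omega)$ into $C(\bar\Omega)$. Its derivative $h\mapsto z_h$ is obtained by linearizing the equation [4, Thm 4.1]. By the usual Hölder estimates, both mappings send weakly convergent sequences to uniformly convergent ones.

Given $y_d\in L^2(\Omega)$, $N>0$ and $C^2$ functions $G_j$, consider

$$(\mathcal P)\qquad\operatorname{Min}\ F(u):=\frac12\int_\Omega(y_u-y_d)^2dx+\frac N2\int_\Omega u^2dx,$$

subject to

$$u\ge0\ \text{ a.e.},\qquad G_j(u)=0\ \ (j\le m_1),\qquad G_j(u)\le0\ \ (m_1<j\le m).$$

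Hypothesis (A2) holds by Remark 2.1. Strict complementarity gives a simple test for continuity points. It requires no positive lower bound on the multiplier of the control constraint, and no regularity of the contact set.

**LEMMA 4.1.** *Let $\bar u\in S$ satisfy* (A1) *and have a unique multiplier $\bar\lambda$. Set $\bar g:=\nabla_u\mathcal L(\bar u,\bar\lambda)$. Assume that $\bar u+\bar g>0$ a.e., and that $\bar\lambda_j>0$ for each active inequality $G_j\le0$. Then $\bar u$ is a continuity point.*

*Proof.* Let $u_k\to\bar u$ in $S$, and let $\lambda_k\in\Lambda(u_k)$. By (A1) and uniqueness, $\lambda_k\to\bar\lambda$. This is (C1). Moreover $g_k:=\nabla_u\mathcal L(u_k,\lambda_k)\to\bar g$ in $L^2(\Omega)$, with $g_k\ge0$ and $g_ku_k=0$ a.e.

Let $v_k\to\bar u$ be feasible, with $h_k:=(v_k-u_k)/\|v_k-u_k\|\rightharpoonup h$. Then $g_kh_k\ge0$ a.e. For every measurable set $E$,

$$\int_E\bar gh\,dx=\lim_k\int_Eg_kh_k\,dx\ge0.$$

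So $h\ge0$ a.e. on $\{\bar g>0\}=\{\bar u=0\}$, that is, $h$ is tangent to $L^2_+(\Omega)$ at $\bar u$.

For an active inequality, $\lambda_{k,j}>0$ when $k$ is large. Thus $G_j(v_k)\le0=G_j(u_k)$, and $DG_j(\bar u)h\le0$. For an equality we get $DG_j(\bar u)h=0$. This proves (C2). □

Symmetry can replace strict complementarity. Suppose that $\Omega$ is a disc, that $m=0$, and that $\phi$ and $y_d$ are radial in $x$. The rotations of a nonradial stationary control $\bar u$ form a topological circle $S$. Hypothesis (A3) holds by the expression (4.2) of the Hessian given below. By Corollary 3.3 and Theorem 2.8, growth with respect to $S$ holds near $\bar u$ iff the Hessian is nonnegative on $C(\bar u)$ and its null directions in $C(\bar u)$ span a line.

### 4.2. Constraints on the state at finitely many points

We now take $G_j(u)=y_u(a_j)-b_j$, where the $a_j$ are distinct points of $\Omega$. We assume that

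$$y_d\in H^2_{\rm loc}(\Omega),\qquad-\Delta y_d+\phi(x,y_d)\ne0\ \text{ a.e. in }\Omega. \tag{4.1}$$

Let $\bar u$ be feasible, with state $\bar y$, and set $\Omega':=\Omega\setminus\{a_1,\dots,a_m\}$. The gradient $\Gamma_j\in L^2(\Omega)$ of $G_j$ satisfies

$$-\Delta\Gamma_j+\phi_y(x,\bar y)\Gamma_j=\delta_{a_j}$$

in the sense of distributions. If $\bar\lambda$ is a multiplier, then $\bar g=N\bar u+\bar p$, where the adjoint state $\bar p\in L^2(\Omega)$ satisfies

$$-\Delta\bar p+\phi_y(x,\bar y)\bar p=\bar y-y_d+\sum_j\bar\lambda_j\delta_{a_j}.$$

The Hessian of the Lagrangian is (see [4, §4.2])

$$H_{\bar\lambda}(h,h)=\int_\Omega\big[Nh^2+(1-\bar p\,\phi_{yy}(x,\bar y))z_h^2\big]dx. \tag{4.2}$$

It is the sum of $N\|h\|^2$ and a weakly continuous form, hence a Legendre form.

**LEMMA 4.2.** *Assume* (4.1), *and let $\bar u\ne0$ be a local solution of $(\mathcal P)$. Then* (A1)–(A3) *hold at $\bar u$, the multiplier exists and is unique, and $\bar u+\bar g>0$ a.e.*

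*Proof.* Suppose that $\Gamma:=\sum_j\mu_j\Gamma_j$ vanishes a.e. on $\{\bar u>0\}$. In the connected open set $\Omega'$, $\Gamma$ is an $H^2_{\rm loc}$ solution of $-\Delta\Gamma+c\Gamma=0$ with $c$ bounded. Such a solution is identically zero if it vanishes on a set of positive measure [7]. Hence $\Gamma=0$, so that $\sum_j\mu_j\delta_{a_j}=0$ and $\mu=0$.

It follows that $DG(\bar u)$ maps the subspace $\{\theta\bar u;\ \theta\in L^\infty(\Omega)\}$ of radial directions onto $\mathbb R^m$. This gives (A1), and hence a multiplier. It is unique, since $\bar g=0$ on $\{\bar u>0\}$ for every multiplier. Hypotheses (A2) and (A3) were checked above.

Let $B:=\{\bar u=\bar g=0\}$, so that $\bar p=0$ a.e. on $B$. The first and second derivatives of an $H^2_{\rm loc}$ function vanish a.e. on its zero set (apply [9, Lemma 7.7] twice). Applied to $\bar p$ in $\Omega'$, this gives $\bar y=y_d$ a.e. on $B$. Applied to $\bar y-y_d$, it then gives

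$$0=\bar u=-\Delta y_d+\phi(x,y_d)\quad\text{a.e. on }B.$$

By (4.1), $B$ has measure zero. □

**THEOREM 4.3.** *Assume* (4.1), *let $(\mathcal P)$ be feasible, and let $S$ be the set of its global solutions. Assume that $0\notin S$. Assume also that, at each point of $S$, the active inequality state constraints have positive multipliers (this is void if $m_1=m$). Then the following statements are equivalent.*

(a) *There is $\alpha>0$ such that $F(u)\ge\operatorname{val}(\mathcal P)+\alpha\operatorname{dist}(u,S)^2$ for every feasible $u$.*

(b) *At each $\bar u\in S$, the form* (4.2) *is positive on $C(\bar u)\setminus T_S^c(\bar u)$.*

(c) *The set $S$ is a finite disjoint union of compact, finite dimensional $C^1$ submanifolds of $L^2(\Omega)$ without boundary. At each $\bar u\in S$, the form* (4.2) *is positive on the critical directions that are not tangent to $S$.*

*Proof.* A minimizing sequence is bounded. Along a weakly convergent subsequence the states converge uniformly, so the limit belongs to $S$. Convergence of the costs then gives convergence of the norms, so the subsequence converges strongly. In particular $S$ is nonempty and compact.

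By Lemmas 4.1 and 4.2, every point of $S$ is a continuity point satisfying (A1)–(A3). Hence (a) implies (c), by Theorem 2.8, Corollary 2.9 and compactness. Statement (c) implies (b), since the Clarke tangent cone of a $C^1$ manifold is its tangent space.

Assume (b), and suppose that there are feasible $u_k$ with

$$F(u_k)<\operatorname{val}(\mathcal P)+k^{-1}\operatorname{dist}(u_k,S)^2.$$

Since $F(u)\ge\frac N2\|u\|^2$, the sequence is bounded, and therefore minimizing. A subsequence converges strongly to some $\bar u\in S$. This contradicts the growth near $\bar u$ given by Theorem 2.8. □

## 5. Conclusion and open questions

Under (A1)–(A3), the characterization of quadratic growth in [4] extends to the continuity points of an arbitrary closed set of solutions, with the origin replaced by the Clarke tangent cone of that set. Polyhedricity removes the curvature term, as it does for isolated solutions. It also forces the solution set to be a manifold near such a point whenever growth holds.

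We do not characterize growth at the remaining points, which may include corners and boundary points of $S$. Example 3.4 shows that a criterion valid there needs more than critical cones and Hessians. In that example, the missing information is the size of a vanishing multiplier compared with the slack of another constraint. It remains open whether such a comparison leads to a general criterion for polyhedric sets.
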